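\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}

\title{Trading Seeds for Neurons: The Tail of the Noise Decides the Size of a ReLU Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a generative ReLU network make do with fewer neurons if it is given more random inputs? This paper answers the question for histogram targets on $[0,1]^d$, Wasserstein error $\epsilon$, and $k$ i.i.d.\ inputs (seeds) of tail index $\alpha$. Let $M$ be the number of tiles visible at resolution $\epsilon$. Once $k$ is at least logarithmic in $1/\epsilon$ and the depth $L$ exceeds an absolute constant, the minimum number of neurons is
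\[
\min\Bigl\{\sqrt{M/L}+M^{1/3},\ M/\min\{k,M\}^{\min\{1,2/\alpha\}}\Bigr\}
\]
up to powers of $\log(1/\epsilon)$. Hence further uniform or Gaussian seeds never improve the exponent, whereas enough Cauchy seeds bring the size down to polylogarithmic for every distribution on the cube. We also show that one hidden layer needs nearly $M$ neurons, however many uniform or Gaussian seeds it receives. The key ingredient in the lower bounds is an information-theoretic reduction which removes almost all seeds while nearly preserving the distribution of the quantised output.
\end{abstract}

\section{Introduction}\label{sec:intro}

A generative network turns easily sampled random inputs, called seeds, into an approximate sample from a target distribution. It consumes two resources, neurons and noise. Bailey and Telgarsky \cite{BT} asked how far one can make up for the other, and bounded the size needed to fill a cube from fewer seeds than its dimension.

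Later work on general targets has concentrated on a single seed. Histograms were generated in \cite{PMB,PEB}. Mukherjee, Tchamkerten and Yousefi \cite{MTY} asked for the least number of neurons for a given seed distribution and accuracy. For $n$-tiled histograms in the plane and one uniform seed, they obtained $O(n^{3/2}+n\log(1/\epsilon))$ neurons, together with a lower bound that does not match. Yang, Li and Wang \cite{YLW} showed that, for $d\ge2$, one seed and $O(\epsilon^{-d/2})$ neurons suffice for every distribution on $[0,1]^d$.

Generators used in practice have many seeds, and the standard lower bounds then break down. The geometric arguments of \cite{BT,MTY} need fewer seeds than outputs. Parameter counting fails as well, since the first layer has one weight per seed and neuron, so that a small network can hold arbitrarily many parameters.

In this work, we determine the minimum size as a function of the seed distribution, the number of seeds and the depth, up to logarithmic factors. The seed distribution enters only through its tail index $\alpha$. With unlimited seeds, the exponent changes regime at $\alpha=2$, and again at $\alpha=4$ for constant depth or at $\alpha=3$ for unrestricted depth (see Table~\ref{tab:main}). Heavy-tailed seeds are known to be needed for heavy-tailed targets \cite{Pareto,TD}. Here all targets are bounded, and the tail plays a different role: one exceptionally large seed selects a column of the first weight matrix, which then acts as a memory.

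The construction adapts sampling and group-testing ideas from streaming algorithms \cite{AKO,JW,CM}. Most of the work is in the converse, which shows that no network can read more from its first layer than this construction does. Its main tool is the Merge Lemma: any function with $M$ values of arbitrarily many uniform variables can be driven by shifted copies of only $O(\log^3M)$ of them. The closest results we know are the sampling theorems for random equators \cite{KR} and for random subcubes \cite{ABPSS}, and the identification of variables is borrowed from the latter. Both rest on hypercontractivity. We need a bound that does not depend on the alphabet of the variables, and obtain it from an inequality for mutual information.

Section~\ref{sec:prelims} states the problem and the results. Section~\ref{sec:ach} gives the constructions, Section~\ref{sec:conv} proves the lower bounds, and Section~\ref{sec:conc} concludes.

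\section{Preliminaries}\label{sec:prelims}

We use the model of \cite{MTY}, with $k$ inputs in place of one.

\begin{definition}
A ReLU network of depth $L$ is a map $\phi=\mathsf M_L\circ\relu\circ\cdots\circ\relu\circ\mathsf M_1$, where the maps $\mathsf M_i:\real^{m_{i-1}}\to\real^{m_i}$ are affine, $m_0=k$ and $m_L=d$. Its size is $m_1+\cdots+m_L$, so inputs are not counted. The networks of size at most $N$ and depth at most $L$ form the set $\cN_k(N,L)$.
\end{definition}

\begin{definition}
Cut $[0,1]^d$ into $n^d$ equal cubes, called tiles. The set $\cE[0,1]^d_n$ of $n$-tiled histograms consists of the distributions whose density is a positive constant on each tile.
\end{definition}

\begin{definition}
A seed distribution $\mu$ on $\real$ is admissible if it has a density which is bounded away from zero on some interval. It has tail index $\alpha\in(0,\infty)$ if $\mu\{|x|>t\}=\Theta(t^{-\alpha})$ as $t\to\infty$, and tail index $\infty$ if all its moments are finite.
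\end{definition}

The uniform, Gaussian and exponential distributions have index $\infty$. Student's distribution with $\alpha$ degrees of freedom has index $\alpha$, and $\alpha=1$ is the Cauchy distribution.

We write $\xi=(\xi_1,\ldots,\xi_k)$ for i.i.d.\ seeds with law $\mu$, and $\phi\#\mu^k$ for the law of $\phi(\xi)$. The Wasserstein distance $\mathsf W(P,Q)$ is the infimum of $\E\|X-X'\|$ over couplings of $P$ and $Q$, with the Euclidean norm. Total variation distance between laws is denoted by $\TV$.

\begin{definition}
Let $N^*_\mu(n,\epsilon,k,L)$ be the least $N$ such that every $P\in\cE[0,1]^d_n$ satisfies $\mathsf W(P,\phi\#\mu^k)\le\epsilon$ for some $\phi\in\cN_k(N,L)$. The value $\infty$ for $k$ or $L$ means that any finite value is allowed.
\end{definition}

Throughout, $0<\epsilon\le1/3$, logarithms are natural, and
\[
M=\min\{n,1/\epsilon\}^d,\quad \lambda=\log(1/\epsilon),\quad \beta=\min\{1,2/\alpha\}.
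\]
Constants may depend on $\mu$ and $d$ only. The symbols $\tO,\tOm,\tTh$ also hide constant powers of $\lambda$. In particular, they hide no dependence on $k$.

\begin{theorem}\label{th:main}
Let $\mu$ be admissible with tail index $\alpha\in(0,\infty]$. There are a constant $C_0$ and an absolute constant $L_0$ such that, for all $n$, $\epsilon$, $C_0\lambda\le k\le\infty$ and $L_0\le L\le\infty$,
\begin{multline*}
N^*_\mu(n,\epsilon,k,L)\\
=\tTh\biggl(\min\biggl\{\sqrt{\frac ML}+M^{1/3},\ \frac{M}{\min\{k,M\}^{\beta}}\biggr\}\biggr).
\end{multline*}
The lower bound holds for all $k\ge1$ and $L\ge1$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Tail index & Depth $L_0$ & Any depth\\
\hline\hline
$\alpha\ge4$ (uniform, Gaussian) & $M^{1/2}$ & $M^{1/3}$\\
\hline
$3\le\alpha\le4$ & $M^{1-2/\alpha}$ & $M^{1/3}$\\
\hline
$2\le\alpha\le3$ & $M^{1-2/\alpha}$ & $M^{1-2/\alpha}$\\
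\hline
$\alpha\le2$ (Cauchy) & $1$ & $1$
\end{tabular}
\caption{Minimum size with unlimited seeds, up to powers of $\log(1/\epsilon)$.}
\label{tab:main}
\end{table}

Histograms are dense among the distributions on $[0,1]^d$, so Theorem~\ref{th:main} with $M=\epsilon^{-d}$ also holds for the class of all such distributions. The second result shows that the usual kinds of noise cannot replace depth.

\begin{theorem}\label{th:shallow}
Let $\mu$ be uniform or Gaussian, and let $n\ge1/\epsilon$. For every $1\le k\le\infty$,
\[
\Omega(\epsilon^{-d}/\lambda^5)\le N^*_\mu(n,\epsilon,k,2)\le O(\epsilon^{-d}).
\]
\end{theorem}

\begin{remark}
The condition $k\ge C_0\lambda$ only supplies $O(\lambda)$ fair coins. At unrestricted depth, these can be read off the binary expansion of one uniform seed with $O(\lambda^2)$ neurons. In the setting of \cite{MTY}, the minimum size is therefore $\tTh(\min\{n,1/\epsilon\}^{2/3})$, and it stays so for any number of uniform seeds.
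\end{remark}

\section{The Achievability Part}\label{sec:ach}

We describe circuits whose units are ReLUs and threshold gates $\mathbf 1\{x>0\}$. As in \cite{BT}, a gate can be replaced by $(\relu(x)-\relu(x-\gamma))/\gamma$. On each input, the resulting network agrees with the circuit once $\gamma$ is small. We clip the outputs to $[0,1]$, so by dominated convergence the replacement costs at most $\epsilon/4$ in Wasserstein distance. Carrying a value through a layer costs at most two units. Comparing a seed with its median gives a fair coin.

The upper bound in Theorem~\ref{th:shallow} follows at once. The target is within $\epsilon/2$ of a distribution with $O(\epsilon^{-d})$ atoms. This distribution is generated by a step function of one seed, that is, by one layer of gates. The outputs stay bounded as $\gamma\to0$, so no clipping is needed.

\subsection{From sampling to table look-up}

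Put $m=\min\{n,\lceil4\sqrt d/\epsilon\rceil\}$, $M_1=m^d=\Theta(M)$ and $\delta=\epsilon/(16\sqrt d)$. Averaging $P$ over the cubes of side $1/m$ moves it by at most $\epsilon/4$. Let $P_1$ be the law of the index $X\in\{0,\ldots,m-1\}^d$ of the cube. Our output will be $(X+U')/m$, where each coordinate of $U'$ has $\lceil\log_2(1/\delta)\rceil$ fresh coins as its binary digits. This costs at most another $\epsilon/4$. It thus suffices to generate the bits of $X$ with error $4\delta$ in total variation.

We use a variant of Walker's alias method \cite{Walker}.

\begin{lemma}[Alias Lemma]\label{lem:alias}
Let $J$ take finitely many values, each with probability at most $1/M_1$, and let $U$ be uniform on $[0,1]$ and independent of $J$. There are triples $(x_j,x'_j,\theta_j)$ such that the variable equal to $x_J$ if $U<\theta_J$, and to $x'_J$ otherwise, has law $P_1$.
\end{lemma}

\begin{IEEEproof}
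Consider source masses and $t$ target masses, both with total $\sigma$, where every source is at most $\sigma/t$. We show by induction on $t$ that each source can be filled from at most two targets. The case $t=1$ is clear.

If the smallest target is at most some source $\pi$, put all of it into that source. Fill the remainder from the largest other target, which has mass at least $\sigma/t\ge\pi$. The hypothesis persists, because $(\sigma-\pi)/(t-1)\ge\sigma/t$. Otherwise every target exceeds every source. Lay out both families as consecutive subintervals of $[0,\sigma]$. Each source then meets at most two targets.
\end{IEEEproof}

Rounding $\theta_j$ and $U$ to $O(\lambda)$ bits costs $\delta$ in total variation. Each triple becomes a word $w_j$ of $O(\lambda)$ bits, and $X$ is computed from $w_J$ and $O(\lambda)$ coins with $O(\lambda)$ units in constant depth. It remains to draw an address $J$ and to read $w_J$.

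\subsection{Reading the table with depth}

The next lemma uses bit extraction \cite{BMM}.

\begin{lemma}[Table Lemma]\label{lem:table}
Let $b\le2^a$ be a power of two. Every Boolean function of $a$ bits is computed by a circuit of depth $O(b)$ with $O(\sqrt{2^a/b}+b)$ units. The constants are absolute.
\end{lemma}

\begin{IEEEproof}
Split the input as $(i,j,t)$, where $t\in\{1,\ldots,b\}$ and $i,j$ take $O(\sqrt{2^a/b})$ values each. Let $x_{ij}\in[0,1)$ have the $b$ values of the function at $(i,j,\cdot)$ as its binary digits. One layer computes all the indicators $e_{i'}=\mathbf 1\{i=i'\}$ and $e'_{j'}=\mathbf 1\{j=j'\}$. A second one gives
\[
x=\sum_{j'}\relu\Bigl(\sum_{i'}x_{i'j'}e_{i'}+e'_{j'}-1\Bigr)=x_{ij}.
\]
For $u=1,\ldots,b$, compute $c=\mathbf 1\{x\ge1/2\}$, replace $x$ by $2x-c$, and add $\relu(c-|t-u|)$ to a running sum. Each round takes $O(1)$ units and layers, and the final sum is the $t$-th digit.
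\end{IEEEproof}

Let $J$ consist of $a=\lceil\log_2M_1\rceil$ coins, and use the lemma for each bit of $w_J$ in parallel. Take $b$ to be the largest power of two not exceeding $\min\{M^{1/3},L/L_0\}$. If $L_0$ is large enough, the whole network has depth at most $L$, and its size is
\begin{equation}\label{eq:deep}
\tO\bigl(\sqrt{M/L}+M^{1/3}\bigr).
\end{equation}

\subsection{Reading the table with large seeds}

Reserve half of the seeds for coins, and put $K=\min\{\lfloor k/2\rfloor,M_1\}$. We must achieve size $\tO(M/K^\beta)$. By \eqref{eq:deep}, we may assume that $\alpha<\infty$, that $\epsilon$ is small, and that $K\ge\lambda^C$ for a large constant $C$.

\begin{lemma}[Spike Lemma]\label{lem:spike}
From $K$ seeds and $O(\lambda)$ coins one can define an event $\cG$ with $\Pr(\cG)\ge1-2\delta$, and an address $J$ with $\Pr(J=j\mid\cG)\le1/M_1$ for all $j$, such that the following holds. For every table $(w_j)$ of $O(\lambda)$-bit words, a circuit of absolute constant depth with $\tO(M/K^\beta)$ units outputs $w_J$ on $\cG$, outside an event of probability $\delta$.
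\end{lemma}

\begin{IEEEproof}
\emph{Estimating norms.} For a set $A$ of seeds and $q=\lceil\lambda^2\rceil$, let
\[
\hat e(A)=\frac{\sqrt{\pi/2}}{q}\sum_{l=1}^q\Bigl|\sum_{j\in A}g_{lj}\xi_j\Bigr|.
\]
This takes $2q$ ReLUs in the first layer. Call it accurate if it is within a factor of $2$ of $\|\xi_A\|$. For fixed $\xi$ and independent standard Gaussian weights $g_{lj}$, accuracy fails with probability $e^{-\Omega(\lambda^2)}$. By averaging, for any list of $e^{O(\lambda)}$ sets we can fix the weights so that all the estimates are accurate with probability at least $1-\delta$ over $\xi$.

\emph{Finding a large seed.} Define
\[
t=(K/\lambda^2)^{1/\alpha},\qquad Q=\lfloor t^{\min\{\alpha,2\}}/\lambda^3\rfloor=\tTh(K^\beta),
\]
and let $h=\lceil\log_2Q\rceil=O(\lambda)$ and $\tau=t/(100\sqrt h)$. Our assumptions give $2\le Q\le K$ and $\tau\ge2$. Form $\lfloor K/Q\rfloor$ disjoint buckets of $Q$ seeds. Label the seeds of a bucket by distinct $h$-bit strings, so that each bit splits the bucket into two parts. A bucket \emph{passes} if its own estimate is at least $t/2$ and, for each bit, one of the two parts has estimate at most $2\tau$.

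Suppose these estimates are accurate. In a passing bucket, the $h$ parts with small estimates cover all the seeds but at most one, and their union has norm at most $4\tau\sqrt h=t/25$. The bucket has norm at least $t/4$. Hence it has a \emph{dominant} seed of modulus at least $t/5$, and its other seeds have norm at most $t/25$.

Conversely, a bucket passes if one seed has modulus above $t$ and the others have norm at most $\tau$. By Markov's inequality, $Q-1$ seeds have norm above $\tau$ with probability at most
\[
Q\,\E\min\{\xi_1^2/\tau^2,1\}=O(Q\tau^{-\min\{\alpha,2\}}\log\tau)=O(1/\lambda).
\]
So each bucket has this pattern with probability $\Omega(Qt^{-\alpha})$, independently. The probability that none has it is $e^{-\Omega(\lambda^2)}\le\delta$.

Let $\cG$ be the event that these estimates are accurate and some bucket passes. On $\cG$, let $j^*$ be the dominant seed of the first passing bucket. Then
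\[
\Pr(j^*=j\mid\cG)\le2\Pr(|\xi_j|\ge t/5)=O(\lambda^2/K).
\]
Take $J=(j^*,s)$, where $s$ is a string of coins with $S=O(\lambda^2M_1/K)$ possible values, and $S$ is large enough to give $\Pr(J=\cdot\mid\cG)\le1/M_1$.

\emph{Reading.} For each bucket, each value $s'$ and each bit position $i$, let $A$ be the set of seeds $j$ in the bucket for which bit $i$ of $w_{(j,s')}$ is $1$. Fix new estimates for these sets, all accurate with probability at least $1-\delta$. In the first passing bucket, an accurate $\hat e(A)$ is at least $0.1t$ if $j^*\in A$, and at most $0.08t$ otherwise. One gate therefore recovers the stored bit. Take its conjunction with the indicators that this bucket is the first to pass and that $s=s'$, and sum over the buckets and $s'$.

The depth is constant, because ``first to pass'' is a single threshold of the pass indicators. The number of units is $\tO(SK/Q)=\tO(M/K^\beta)$.
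\end{IEEEproof}

Apply the Alias Lemma to the law of $J$ given $\cG$. The total variation error is at most $4\delta$, which proves the upper bound in Theorem~\ref{th:main}.

\section{The Converse Part: Lower Bounds for Any Number of Seeds}\label{sec:conv}

We may assume that $M$ exceeds a large constant, so that $\epsilon$ is small, and that the size $N$ is at most $M$. A network sees its seeds only through $V\xi$, where $V$ is its first weight matrix, padded to have $N$ rows. The following theorem limits what $V\xi$ can convey, whatever the later layers do.

\begin{theorem}\label{th:reduce}
Let $\mu$ be admissible, with $\mu\{|x|>t\}=O(t^{-\alpha})$ for some $0<\alpha<\infty$. Let $\epsilon$ be small enough and $N\le M$. If $\alpha\le2$, assume $k\le M$ and put $r=k$. If $\alpha>2$, put
\[
r=\min\{k^{2/\alpha},N^{2/(\alpha-2)}\}.
\]
There is a family $\cX$ of random vectors of dimension $\tO(N)$, with $\log|\cX|=\tO(Nr)$, such that the following holds. For every $V\in\real^{N\times k}$ and every Borel function $f$ on $\real^N$ with at most $M$ values, some $X\in\cX$ and some affine map $\mathsf A$ satisfy
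\[
\TV\bigl(f(V\xi),f(\mathsf A(X))\bigr)\le1/32.
\]
\end{theorem}

For Gaussian seeds, rotation invariance already reduces $k$ to $N$. That is enough for Theorem~\ref{th:main} in this one case, but not for Theorem~\ref{th:shallow}. We first deduce the converse from Theorem~\ref{th:reduce}, and then develop the tools for its proof.

\subsection{Hard targets and counting}

Let $u=\lceil64n\epsilon\rceil$. Group the tiles into half-open cubic blocks with $3u$ tiles per side. Select $2D$ blocks, where $D=\Theta(M)$ and $2D+1\le M$, and label them by $\{1,\ldots,D\}\times\{0,1\}$. Let $\mathsf q(x)$ be the label of the block containing $x$, with one extra label for the rest of $\real^d$.

For $s\in\{0,1\}^D$, let $U_s$ be uniform on the labels $(i,s_i)$. Let $P_s$ be uniform on $D$ tiles, one in the middle third of each of these blocks. Put $N=N^*_\mu(n,\epsilon,k,L)$. Since $P_s$ is a limit of histograms, some $\phi_s\in\cN_k(N,L)$ has $\mathsf W(P_s,\phi_s\#\mu^k)<2\epsilon$. (If $k=\infty$, pad the inputs of these finitely many networks to a common length exceeding $M$.) The chosen tiles are at distance at least $64\epsilon$ from the outside of their blocks, so
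\begin{equation}\label{eq:hard}
\TV\bigl(\mathsf q(\phi_s(\xi)),U_s\bigr)\le1/32.
\end{equation}

\begin{lemma}[Count Lemma]\label{lem:count}
Fix a random vector $X$ and an architecture of depth $L$ with $W$ parameters. The fraction of strings $s$ for which some network $\phi$ with this architecture has $\TV(\mathsf q(\phi(X)),U_s)\le1/16$ is at most
\[
\exp\bigl(O(WL\log W\log D)-D/8\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Draw $256(2D+1)$ copies of $X$. For each such $s$ and its network, the empirical law of the labels has expected distance at most $1/32$ from their true law. Hence one fixed sample gives empirical distance at most $1/8$ from $U_s$ for at least half of these $s$.

Guess $s_i$ from the more frequent of the labels $(i,0)$ and $(i,1)$. A wrong guess contributes at least $1/(2D)$ to the distance, so at most $D/4$ guesses are wrong. By Hoeffding's inequality, one labelling of the sample serves at most a fraction $e^{-D/8}$ of all strings.

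A labelling is determined by comparing each output, at each sample point, with $O(D)$ thresholds. Each output coordinate ranges over a class of pseudodimension $O(WL\log W)$ \cite{BHLM}. Sauer's lemma then allows at most $\exp(O(WL\log W\log D))$ labellings.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:main}]
The claim is trivial if $\alpha\le2$ and $k>M$. Otherwise apply Theorem~\ref{th:reduce} to each $\mathsf q\circ\phi_s$, using the exponent $4$ if $\alpha=\infty$. Absorbing $\mathsf A$ into the first layer gives a network with $\tO(N^2)$ parameters and depth at most $\min\{L,N\}$, whose input belongs to $\cX$. There are at most $2^N$ choices of layer widths. Since every $s$ is covered, \eqref{eq:hard} and the Count Lemma give
\[
M=\tO\bigl(Nr+N^2\min\{L,N\}\bigr).
\]
If the second term is the larger, then $N=\tOm(\sqrt{M/L}+M^{1/3})$. This is always the case for $\alpha=\infty$, where $r\le N$. If the first term is the larger, then $N=\tOm(M/k^\beta)$, and for $\alpha>2$ also $N=\tOm(M^{1-2/\alpha})$. Together these say that $N=\tOm(M/\min\{k,M\}^\beta)$.
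\end{IEEEproof}

\subsection{Freezing and merging seeds}

We simplify the seeds by conditioning on side information $T$ that says little about the quantised output $Y$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\E\,\TV(P_{Y|T},P_Y)\le\sqrt{I(T;Y)/2}.
\end{equation}
The first lemma is a form of the standard contraction bound for erasure channels.

\begin{lemma}[Freeze Lemma]\label{lem:freeze}
Let $X_1,\ldots,X_k$ be i.i.d.\ with law $\pi$, let $Y$ be jointly distributed with them and take at most $M$ values, and let $w$ be a function with $0<1-\eta\le w\le1$. Using fresh randomness, keep each $j$ with probability $w(X_j)$ and freeze it otherwise. Let $T$ list the frozen indices and their values. Then $I(T;Y)\le\eta\log M$. Given $T$, the kept variables are i.i.d.\ with law proportional to $w\pi$.
\end{lemma}

\begin{IEEEproof}
The second claim is Bayes' rule. For the first, put each $j$ in a set $S$ independently with probability $\eta$, and freeze $j\in S$ with probability $(1-w(X_j))/\eta$. Data processing, the chain rule and the independence of the $X_j$ give
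\begin{align*}
I(T;Y)&\le I(X_S;Y\mid S)\\
&\le\eta\sum_jI(X_j;Y\mid X_1,\ldots,X_{j-1})\le\eta\log M.
\end{align*}
\end{IEEEproof}

\begin{lemma}[Merge Lemma]\label{lem:merge}
Let $z_1,\ldots,z_k$ be independent and uniform on a finite abelian group. Let $Y$ be jointly distributed with them and take at most $M$ values, where $M\ge2$. For every integer $R\ge1$, there is a function $T$ of $(z_j)$ with
\[
I(T;Y)\le C\log^3M/R,
\]
where $C$ is absolute, such that the following holds. Given $T$, the vector $(z_j)$ is distributed as $(y_{h(j)}+\sigma_j)$, where $y_1,\ldots,y_R$ are independent and uniform, and $h(j)$, $\sigma_j$ are determined by $T$.
\end{lemma}

\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:pairs}
\sum_{i\le k/2<j}I(z_i-z_j;Y)=O(\log^3M).
\end{equation}
All sums below run over these pairs. Fix a value $y$ of $Y$ and put $p=3+\log(1/\Pr(Y=y))$. Let $\rho_{ij}\le e^p$ be the density of $z_i-z_j$ given $Y=y$, relative to the uniform law. Define $\omega(t)=\log t$ for $t\ge1$, and $\omega(t)=t-1$ for $0\le t<1$. From $\log t\le t-1$ we get
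\begin{equation}\label{eq:omega}
\max\{t\log t-t+1,\ \omega(t)^2\}\le(t-1)\omega(t).
\end{equation}
Put $h_{ij}=\omega(\rho_{ij}(z_i-z_j))-\E\,\omega(\rho_{ij})$, $F=\sum h_{ij}$, and
\[
S=\E[F\mid Y=y]=\sum\E\bigl[(\rho_{ij}-1)\,\omega(\rho_{ij})\bigr].
\]
By \eqref{eq:omega}, $S$ bounds both $\sum\E h_{ij}^2$ and the sum of the divergences $\E[\rho_{ij}\log\rho_{ij}]$. Also $|h_{ij}|\le2p$.

The difference $z_i-z_j$ is uniform given either variable, so $h_{ij}$ has mean zero in each argument separately. For such kernels and $p>2$, the inequality of Gin\'e, Lata{\l}a and Zinn \cite[Proposition~2.4]{GLZ} gives
\[
\|F\|_p=O\bigl(p\,v+p^{3/2}v'+p^2\max\|h_{ij}\|_\infty\bigr).
\]
Here $v^2=\sum\E h_{ij}^2$, and $v'^2$ is the largest value taken by any of the sums $\sum_j\E[h_{ij}^2\mid z_i]$ and $\sum_i\E[h_{ij}^2\mid z_j]$. In our case these conditional moments are constants, so $v'\le v\le\sqrt S$. By H\"older's inequality,
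\[
S\le\Pr(Y=y)^{-1/p}\|F\|_p=O(p^{3/2}\sqrt S+p^3),
\]
whence $S=O(p^3)$. The values $y$ with $p>3+\log M+x$ have total probability at most $e^{-x}$. Averaging over $y$ proves \eqref{eq:pairs}.

Thus, if $k>R$, some pair has $I(z_i-z_j;Y)=O(\log^3M/k^2)$. Reveal this difference. Given its value, $z_j$ is a shift of $z_i$, and the $k-1$ variables other than $z_j$ are independent and uniform. Repeat the argument under the conditional law until $R$ variables remain, and let $T$ be the record of the process. By the chain rule, $I(T;Y)\le\sum_{l>R}O(\log^3M/l^2)$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:shallow}]
The uniform and Gaussian laws are Wasserstein limits of affine functions of finitely many fair signs, and $\phi_s$ is Lipschitz. So we may assume that the seeds of $\phi_s$ are fair signs, without changing its layer widths or losing \eqref{eq:hard}.

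Apply the Merge Lemma to the multiplicative group $\{\pm1\}$, with $R=O(\lambda^3)$. By \eqref{eq:pinsker}, some substitution $\xi_j=\pm y_{h(j)}$ changes the law of $\mathsf q(\phi_s(\xi))$ by at most $1/32$. The substitution is linear, so the result is a network of depth at most $2$, with $O(N\lambda^3)$ parameters and the fixed input $(y_1,\ldots,y_R)$. The Count Lemma gives $M=O(N\lambda^5)$.
\end{IEEEproof}

\subsection{Two substitutes for a seed}

To merge general seeds, we replace them by functions on the group $\mathbb Z_2^\ell$ that involve few characters. Shifting such a function only changes the signs of its Fourier coefficients, so all its shifts lie in one space of small dimension. We identify $z\in\mathbb Z_2^\ell$ with a dyadic interval of length $2^{-\ell}$, and write $Q_\mu$ for the quantile function of $\mu$.

The first substitute is an equal-weight quadrature, in the spirit of \cite{SZ}.

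\begin{lemma}[Moment Lemma]\label{lem:moment}
Suppose $\mu$ has a density and a finite moment of integer order $p$. There are $\ell_0$ and $\psi_0:\mathbb Z_2^{\ell_0}\to\real$ such that, for uniform $z$, the first $p$ moments of $\psi_0(z)$ equal those of $\mu$.
\end{lemma}

\begin{IEEEproof}
Let $Q_\ell$ be the average of $Q_\mu$ over the dyadic intervals of length $2^{-\ell}$, so that $Q_\ell\to Q_\infty=Q_\mu$ in $L^p$. Fix disjoint dyadic intervals $E_1<\cdots<E_p$. For $t\in\real^p$, let $\Phi_\ell(t)$ list the first $p$ moments of $Q_\ell+\sum_it_i\mathbf 1_{E_i}$. These polynomial maps converge coefficientwise to $\Phi_\infty$, whose Jacobian at $0$ is
\[
p!\int_{E_1\times\cdots\times E_p}\prod_{i<j}\bigl(Q_\mu(x_j)-Q_\mu(x_i)\bigr)\,dx>0.
\]
By the implicit function theorem, $\Phi_\ell(t)=\Phi_\infty(0)$ has a solution for all large $\ell$.
\end{IEEEproof}

The second uses the character sampling of Bruck and Smolensky \cite{BS}.

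\begin{lemma}[Sparse Lemma]\label{lem:sparse}
Let $0<a\le B$ and $\ell\ge1$. There is a linear combination $\psi$ of $O(B^2\ell^3/a^2)$ characters of $\mathbb Z_2^\ell$, with $|\psi|\le2B$, and a coupling of $\xi_1\sim\mu$ with a uniform $z$, such that
\[
\Pr(|\psi(z)-\xi_1|>2a)\le\Pr(|\xi_1|>B)+2^{1-\ell}B/a.
\]
\end{lemma}

\begin{IEEEproof}
Let $\xi_1=Q_\mu(U)$ with $U$ uniform, and let $z$ be the interval containing $U$. Clip $Q_\mu$ to $[-B,B]$, and let $\psi_1(z)$ be the clipped value at the midpoint of $z$. The clipped function varies by more than $a$ on at most $2B/a$ intervals. So it suffices to approximate $\psi_1$ uniformly within $a$.

Being monotone, $\psi_1$ is a constant plus a combination of indicators $\mathbf 1\{z\ge i\}$ of total weight at most $2B$. Each such indicator is a sum of at most $\ell$ indicators of subcubes, and these have Fourier $\ell_1$-norm $1$. Hence $\psi_1$ has Fourier $\ell_1$-norm at most $3B\ell$, and is the mean of a random multiple of a character, bounded by $3B\ell$. By Hoeffding's inequality and a union bound over $2^\ell$ points, some average of $O(B^2\ell^3/a^2)$ samples is within $a$ of $\psi_1$ everywhere.
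\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:reduce}}

Let $v_j$ be the columns of $V$, and put $Y=f(V\xi)$ and $\eta=\lambda^{-2}$. We modify the argument of $f$ in five steps. Each changes the law of $Y$ by $o(1)$ in total variation as $\epsilon\to0$, uniformly in $n,k,N,V$ and $f$. Recall that $\log N\le\log M=O(\lambda)$. By \eqref{eq:pinsker}, an application of the Freeze Lemma therefore costs $o(1)$ on average.

\emph{Step 1: extracting Gaussian noise.} Let $\gamma_1$ be a standard Gaussian conditioned on $[-\lambda,\lambda]$. By admissibility, there are $x_0$ and $\sigma,\theta=\Theta(1/\lambda)$ such that $\mu=\theta\nu+(1-\theta)\nu'$, where $\nu$ is the law of $x_0+\sigma\gamma_1$ and $\nu'$ is a probability measure. Attach to each seed the label of its component.

Choose each index independently with probability $\eta$. Reveal the chosen indices, their labels, and the values of those labelled $\nu'$. By the Freeze Lemma with $w\equiv1-\eta$, these data carry information at most $\eta\log M$ about $Y$. Let $S$ be the set of chosen indices labelled $\nu$. It contains each index independently with probability $\eta\theta$. Given the data, the seeds are independent, with law $\nu$ on $S$ and law $\mu$ on the unchosen indices. The remaining seeds are constants.

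We show that the columns in $S$ dominate almost all the others. The reweighting lemma of \cite[Lemma~1]{CLMMPS} states the following. For any $\tau_0>0$ there are $c_j\in[0,1]$, equal to $1$ outside a set $H$ of at most $N/\tau_0$ indices, such that
\[
c_j^2\,v_j^\top\Bigl(\sum_ic_i^2v_iv_i^\top\Bigr)^{+}v_j\le\tau_0\quad\text{for all }j.
\]
Take $\tau_0=\eta\theta/\lambda^2$. The matrix Chernoff bound \cite{Tropp} concerns sums of independent positive semidefinite matrices of order at most $N$ and norm at most $\tau_0$. If such a sum has mean $x\,\Id$, it is at least $(x/2)\Id$ except with probability $Ne^{-x/(8\tau_0)}$. Apply this to the matrices $\mathbf 1\{j\in S\}c_j^2v_jv_j^\top$, after normalising $\sum_ic_i^2v_iv_i^\top$ to the identity on its range. With probability $1-o(1)$, we obtain
\begin{equation}\label{eq:dom}
\sum_{j\notin H}v_jv_j^\top\preceq\kappa\Sigma,\qquad\Sigma=\sigma^2\sum_{j\in S}v_jv_j^\top,
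\end{equation}
where $\kappa=2/(\eta\theta\sigma^2)=\Theta(\lambda^5)$. Fix revealed data for which \eqref{eq:dom} holds and the law of $Y$ changes by $o(1)$.

Next, let $\gamma$ be a vector of i.i.d.\ copies of $\gamma_1$, and let $\mathsf O$ be a matrix with $N'\le N$ orthonormal rows. The inequality of Zamir and Feder \cite{ZF} says that the differential entropy of $\mathsf O\gamma$ is at least $N'$ times that of $\gamma_1$. Since $\E\|\mathsf O\gamma\|^2=N'\E\gamma_1^2$, the divergence of $\mathsf O\gamma$ from a standard Gaussian is at most $N'$ times that of $\gamma_1$. This is at most $Ne^{-\Omega(\lambda^2)}=o(1)$, whatever the length of $\gamma$. Hence $\sum_{j\in S}v_j\xi_j$ may be replaced by a constant plus $\Sigma^{1/2}g$, with $g$ standard Gaussian in $\real^N$.

Let $H'$ and $J$ be the sets of unchosen indices inside and outside $H$. For $j\in J$ put $u_j=(\Sigma^{1/2})^+v_j$. By \eqref{eq:dom}, $v_j=\Sigma^{1/2}u_j$ and
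\begin{equation}\label{eq:u}
\sum_{j\in J}u_ju_j^\top\preceq\kappa\,\Id,\qquad\sum_{j\in J}\|u_j\|^2\le\kappa N.
\end{equation}
The argument of $f$ is now an affine function of the $\tO(N)$ seeds in $H'$ and of
\[
\Xi=\sum_{j\in J}u_j\xi_j+g.
\]

We shall replace $\Xi$ by an affine image of $AZ+g$. Here $Z$ will be independent of $g$ and of the seeds in $H'$, with dimension $\tO(r)$ and a law that does not depend on $V$ or $f$. All entries of $A$ and $Z$ will be bounded by $e^{O(\lambda)}$.

If $\alpha\le2$, take $Z$ to be $k$ fresh seeds clipped at $\pm(k\lambda)^{1/\alpha}$, give $A$ the columns $u_j$ for $j\in J$ and zero otherwise, and go to Step~5. In Steps 2--4 we assume $\alpha>2$.

\emph{Step 2: small columns.} Put $\tau=(\kappa N\lambda^2)^{-1/(\alpha-2)}$. Call $j\in J$ small if $\|u_j\|\le\tau$, and large otherwise. Take $\psi_0$ from the Moment Lemma with $p=\lceil\alpha\rceil-1$. Following Lindeberg's method, we replace the small seeds one at a time by $\psi_0(z_j)$, with independent uniform $z_j$.

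For a Borel set $E$, the function $x\mapsto\Pr(x+g\in E)$ has $i$-th derivative at most $\sqrt{i!}$ in modulus along every unit vector. Its Taylor polynomial of degree $p$ therefore has error $O(\min\{\|y\|^p,\|y\|^{p+1}\})$ at displacement $y$. Write $t=\|u_j\|$. The first $p$ moments match and $p<\alpha\le p+1$, so one replacement changes $\Pr(\Xi\in E)$ by
\[
O\bigl(\E\min\{|t\xi_j|^p,|t\xi_j|^{p+1}\}+t^{p+1}\bigr)=O\bigl(t^\alpha\log(1/t)\bigr).
\]
By \eqref{eq:u}, the total is $O(\kappa N\tau^{\alpha-2}\log(1/\tau))=O(1/\lambda)$.

\emph{Step 3: large columns.} By \eqref{eq:u}, there are at most $K=\min\{k,\kappa N/\tau^2\}$ large indices. Note that $K^{2/\alpha}=\tO(r)$ and $\log K=O(\lambda)$. Put
\[
B=(K\lambda)^{1/\alpha},\qquad b=(2\kappa)^{-1/2},\qquad a=\frac{b\eta}{20\lambda}.
\]
Apply the Sparse Lemma with a large enough $\ell=O(\lambda)$, $\ell\ge\ell_0$. It gives a function $\psi$ with $\tO(r)$ characters, and couplings $(\xi_j,z_j)$ for which $|\psi(z_j)-\xi_j|\le2a$ except with probability $O(1/(K\lambda))$. Let $\zeta_j=\psi(z_j)$ when this inequality holds, and $\zeta_j=\xi_j$ otherwise.

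Since $f$ is arbitrary, closeness alone does not let us substitute $\zeta_j$ for $\xi_j$. We hide the difference in the Gaussian noise. By \eqref{eq:u}, we can write
\[
g=b\sum_{j\text{ large}}u_jg_j+g',
\]
where the $g_j$ are independent standard Gaussians, and $g'$ is an independent Gaussian vector with covariance at least $\Id/2$. A large column is then multiplied by $\xi_j+bg_j$.

Let $\pi$ be the law of $(\xi_j,z_j,g_j)$, and set
\[
\Delta=(\zeta_j-\xi_j)/b,\qquad\Lambda=\exp(\Delta g_j-\Delta^2/2).
\]
Under the probability measure $\pi'=\Lambda\pi$, the pair $(\xi_j,z_j)$ keeps its law, and $\tilde g_j=g_j-\Delta$ is an independent standard Gaussian. Moreover,
\[
\xi_j+bg_j=\zeta_j+b\tilde g_j.
\]
Define $w=(1-\eta/2)\Lambda$ if $|g_j|\le\lambda$, and $w=1$ otherwise. Since $|\Delta|\le\eta/(10\lambda)$, we have $1-\eta\le w\le1$. The event $|g_j|>\lambda$ has probability $e^{-\Omega(\lambda^2)}$ under both $\pi$ and $\pi'$. So the law proportional to $w\pi$ is within $e^{-\Omega(\lambda^2)}=o(1/K)$ of $\pi'$.

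Apply the Freeze Lemma to these triples, and fix an outcome that changes the law of $Y$ by $o(1)$. At a further cost $o(1)$, give the kept triples the law $\pi'$, and then replace each $\zeta_j$ by $\psi(z_j)$. Collecting the Gaussian terms, we have replaced $\Xi$ by
\begin{equation}\label{eq:xi}
\text{constant}+\sum_{j\in J'}u_j\psi_j(z_j)+\Gamma^{1/2}g,
\end{equation}
where $J'\subseteq J$, each $\psi_j$ is $\psi$ or $\psi_0$, and $\Gamma\succeq\Id/2$. We regard $\psi_0$ as a function on $\mathbb Z_2^\ell$ that ignores the extra coordinates. It involves at most $2^{\ell_0}=O(1)$ characters.

\emph{Step 4: merging.} Apply the Merge Lemma to $(z_j)_{j\in J'}$ with $R=\lceil\lambda^4\rceil$, so that $I(T;Y)=O(1/\lambda)$. Let $Z$ list the values $\chi(y_h)$, for $h\le R$ and for all nontrivial characters $\chi$ occurring in $\psi$ or $\psi_0$. Its dimension is $\tO(r)$, and its law does not depend on $V$ or $f$.

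Since $\chi(y+\sigma_j)=\chi(y)\chi(\sigma_j)$, the sum in \eqref{eq:xi} becomes, given $T$, a constant plus $A_TZ$ for some matrix $A_T$. The entries of $Z$ are centred and orthonormal, so $\|A_T\|_F^2$ is the total conditional variance of that sum. Its mean is at most the total unconditional variance, which is $O(\kappa NB^2)$.

By Markov's inequality and \eqref{eq:pinsker}, some value of $T$ changes the law of $Y$ by $o(1)$ and has $\|A_T\|_F^2=O(\kappa NB^2)$. For this value, \eqref{eq:xi} is an affine image of $AZ+g$ with $A=\Gamma^{-1/2}A_T$, as required.

\emph{Step 5: rounding.} Shifting $g$ by $x$ changes its law by at most $\|x\|$ in total variation. We may therefore round the entries of $A$ to a grid of mesh $e^{-C\lambda}$, for a large constant $C$, at cost $o(1)$. Each of the $\tO(Nr)$ entries then has $e^{O(\lambda)}$ possible values.

For each such matrix $A$, let $\cX$ contain the vector formed by $AZ+g$ and $\lceil N/\tau_0\rceil$ further independent seeds. This family has the stated dimension and cardinality. The total error is $o(1)$, and hence at most $1/32$ for small $\epsilon$. \hfill$\blacksquare$

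\section{Concluding Remarks}\label{sec:conc}

We have determined, up to logarithmic factors, how the number of neurons needed to generate histograms depends on the seeds and on the depth. The two terms of Theorem~\ref{th:main} correspond to two places in which a target can be stored. The later layers hold about $N^2\min\{L,N\}$ usable bits. Beyond these, the $Nk$ weights of the first layer add at most about $Nk^\beta$ bits, and for $\alpha>2$ never more than about $N^{\alpha/(\alpha-2)}$. The saving from heavy tails is in neurons and not in weights, since the first layer then holds the entire table.

We have not determined the powers of $\log(1/\epsilon)$. It also remains open whether the bound is attained at every depth between $3$ and $L_0$, and how much heavy tails can help a network with one hidden layer.

\end{document}
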